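# Volume Is the Least Inflatable Coordinate Free Data Valuation with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume of a data matrix values a dataset without validation. It ranks datasets in the same way in every linear coordinate system for the features, and its logarithm has diminishing returns. Its weakness is replication: $c$ copies of a dataset with $d$ features are worth $c^{d/2}$ times the original. We ask whether another valuation with the same advantages can be inflated less, and prove that none can. Under mild conditions on continuity and null data, every such valuation is at least the volume on every dataset, and is inflated by at least $c^{d/2}$ on every dataset and for every $c$. Among valuations that ignore the signs of data points, only volume attains these bounds. The bounds follow from a comparison principle: every inequality of Brascamp–Lieb or entropy power type that holds for volume holds for all these valuations, with the same constant. The corresponding principle was known for differential entropy, where its proofs use Gaussian random variables. We derive it from submodularity and linear covariance, by building approximately Gaussian noise out of the valuation itself.

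## 1 Introduction

Data marketplaces and collaborative machine learning need a rule for valuing datasets [1, 11]. Xu et al. [21] proposed the *volume* $\mathrm{Vol}(X):=\sqrt{\det(X^\top X)}$ of the data matrix, which needs no validation set.

Two properties make volume attractive. Firstly, it is *coordinate free*: an invertible linear change of the features multiplies all volumes by the same factor, so the data providers need not agree on units or on a distance between data points. Secondly, it has *diminishing returns*: $\log\mathrm{Vol}$ is submodular, which supports greedy data purchase [21, Proposition 9].

However, a provider who submits $c$ copies of a dataset with $d$ features multiplies its volume by $c^{d/2}$. The *robust volume* of [21] counters this by grouping the data in a fixed grid, and so is neither coordinate free nor continuous. One may hope to keep these properties and still reduce the inflation, say to $c^{d/4}$ or to $\log c$. This leads to our question:

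> *Among all coordinate free valuations with diminishing returns, which one is inflated the least by replication?*

The class is large, and includes valuations built from Lewis ellipsoids and from entropies (Sec. 5). We show that the answer is volume itself, exactly and on every dataset.

The reason is information-theoretic. The logarithm of any such valuation obeys the basic rules of differential entropy, with the columns of the data matrix in the role of random variables. The bound on inflation then becomes the *entropy power inequality* (EPI). The known proofs of the EPI do not apply, since a valuation comes with no densities and no Gaussian variables. Our main technical step is to construct a substitute for Gaussian noise from the axioms alone.

Our contributions are the following:

- Proving that every Brascamp–Lieb or entropy power type inequality for volume transfers to all admissible valuations, and hence that volume is the smallest of them (Sec. 3);
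- Determining the least possible inflation under replication, and characterizing volume as the only sign-insensitive valuation that attains it (Sec. 4);
- Giving families of admissible valuations, and showing that no axiom can simply be omitted (Sec. 5).

## 2 Problem Setting and Notations

A data matrix $X\in\mathbb R^{n\times d}$ has one row for each data point. *Full-rank* always means full column rank. We write $[X;Y]$ for vertical concatenation, $[X,Y]$ for horizontal concatenation, and $X\oplus Y$ for the block diagonal matrix. Let $X^{(c)}:=[X;\dots;X]$ consist of $c$ copies of $X$, and let $\mathbf 1_c$ be the all-ones column of length $c$.

A *valuation* $\nu$ assigns a positive number to each full-rank matrix of each shape. It ignores the order of the rows and is normalized by $\nu([1])=1$. We write $F:=\log\nu$, and set $F:=0$ on matrices with no columns.

**Definition 1 (Admissible Valuation).** *A valuation $\nu$ is admissible if the following hold for all full-rank $X$.*

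- **(A1) Coordinate freeness.** *$\nu(XA)=|\det A|\,\nu(X)$ for all invertible $A$.*
- **(A2) Diminishing returns.** *$F([X;Y';Y])-F([X;Y'])\le F([X;Y])-F(X)$ for all $Y,Y'$ of any rank.*
- **(A3) Null data.** *$\nu([X;0])=\nu(X\oplus[1])=\nu(X)$.*
- **(A4) Continuity.** *$\nu$ is continuous on the matrices of each shape, and there are $\kappa>0$ and $\alpha\in(0,1]$ such that $F([1;t])\le\kappa|t|^\alpha$ for $|t|\le1$.*

*We call $\nu$ even if changing the sign of one row does not change the value.*

Volume is admissible and even. Every admissible $\nu$ equals $|\det|$ on square matrices, so all of them are on a common scale.

The axioms are motivated as follows.

(a) Suppose that ratios of values are unaffected by a common change of features. Then $\nu(XA)/\nu(X)$ is a continuous positive character of $A$, hence a power of $|\det A|$. Axiom (A1) normalizes a positive exponent to $1$.

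(b) Axiom (A3) says that a zero row is worthless, and so is a row that only activates a new feature of its own. Neither row affects a least squares fit of the original features.

(c) The bound in (A4) holds whenever $\nu$ is locally Hölder continuous, with any exponent.

We do not assume that $\nu$ depends only on $X^\top X$.

## 3 Diminishing Returns Entail a Value of at Least the Volume

Throughout, $\nu$ is admissible. We will first show that $F$ behaves like an entropy, and then compare it with $\log\mathrm{Vol}$.

### 3.1 First Attempt via Rotation

Diminishing returns in the data points imply diminishing returns in the features (see proof in Appendix A.1):

**Lemma 1 (Entropy Rules).**

(a) *If $[U,V,W]$ is full-rank, then $F([U,V,W])+F(W)\le F([U,W])+F([V,W])$. Here $W$ may have no columns.*

(b) *$F(X\oplus Y)=F(X)+F(Y)$ for full-rank $X,Y$.*

(c) *$F([X;Y])\ge F(X)$ for full-rank $X$ and any $Y$.*

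So, rows behave like independent sources, columns like linear combinations of these sources, and $F$ like joint entropy. Multiplying $X\oplus X$ by $\left[\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right]$ and applying Lemma 1 gives

$$2F(X)+d\log2\le F([X;X])+F([X;-X]).\tag{1}$$

For even $\nu$, doubling a dataset therefore inflates it by at least $2^{d/2}$. This rotation argument is familiar for symmetric random variables (see, e.g., [13]). It relies on the two halves being equal, so it neither bounds the value of pooling two different datasets nor compares $\nu(X)$ with $\mathrm{Vol}(X)$ for a general $X$.

### 3.2 Comparison with Volume in General

Consider $M$ providers with full-rank matrices $X_i\in\mathbb R^{n_i\times d_i}$. Let $X:=X_1\oplus\dots\oplus X_M$ and $D:=\sum_id_i$. Each of finitely many tasks $j$ is given by a full-rank matrix $A_j\in\mathbb R^{D\times r_j}$, which maps every provider's features to the features of that task. The pooled data for task $j$ is then $XA_j$. Fix weights $\lambda_i\ge0$ and $\mu_j>0$, and let $(\cdot)_{ii}$ denote the $i$-th diagonal block, of size $d_i\times d_i$.

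**Proposition 1 (Comparison for Isotropic Tasks).** *Suppose that $A_j^\top A_j=I$ for all $j$ and $\sum_j\mu_j(A_jA_j^\top)_{ii}=\lambda_iI$ for all $i$. Then,*

$$\sum_i\lambda_iF(X_i)\le\sum_j\mu_jF(XA_j).$$

**Proposition 2 (Comparison in General).** *Fix any $d_i,A_j,\lambda_i,\mu_j$ and $0<C<\infty$. If*

$$\prod_i\nu(X_i)^{\lambda_i}\le C\prod_j\nu(XA_j)^{\mu_j}\quad\text{for all }X_1,\dots,X_M$$

*holds for $\nu=\mathrm{Vol}$, then it holds for every admissible $\nu$.*

The proofs are in Appendices A.2 and A.3. The idea is to append $N$ auxiliary rows and take a Haar random orthonormal basis of $\mathbb R^N$. We condition on the first $k$ basis vectors and use the next few as noise. After averaging, this noise is exactly rotation invariant. By submodularity, some $k$ also makes its coordinates independent up to an error of $O(\log N/N)$. Rotation invariance and independence are the two properties of Gaussian noise that a heat flow argument needs. We only have to run the flow over $O(\log N)$ scales, so the total error vanishes.

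**Proposition 3 (Minimality of Volume and Gain from Pooling).** *For full-rank $X,Y$ with $d$ columns,*

$$\nu(X)\ge\mathrm{Vol}(X)\qquad\text{and}\qquad\nu([X;Y])^{2/d}\ge\nu(X)^{2/d}+\nu(Y)^{2/d}.$$

*Proof.* For the first inequality, (A1) lets us assume that $X^\top X=I$. Apply Proposition 1 with one provider $X_i=[1]$ for each row $x_i$ of $X$, one task $A_1=X$, and weights $\mu_1=1$, $\lambda_i=\|x_i\|^2$. This gives $F(X)\ge0$.

For the second, let $p:=\nu(X)^{2/d}$, $q:=\nu(Y)^{2/d}$, $\lambda_1:=p/(p+q)$ and $\lambda_2:=q/(p+q)$. Both $X_1:=X/\sqrt{\lambda_1}$ and $X_2:=Y/\sqrt{\lambda_2}$ have value $(p+q)^{d/2}$. Apply Proposition 1 with $A_1=[\sqrt{\lambda_1}I;\sqrt{\lambda_2}I]$ and $\mu_1=1$. $\square$

For volume, the second inequality is Minkowski's determinant inequality. Thus (A2), which is an *upper* bound on the gain from new data, forces a sharp *lower* bound on that gain once the valuation is coordinate free.

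## 4 Replication Inflates Volume the Least

### 4.1 The Least Possible Inflation

Following [21], *inflation* is the ratio of the value after replication to the value before it. The *replication robustness* $\gamma_\nu$ is the reciprocal of the supremum of the inflation.

**Proposition 4 (Optimal Inflation).** *For every admissible $\nu$, full-rank $X\in\mathbb R^{n\times d}$ and integer $c\ge1$,*

$$\frac{\nu(X^{(c)})}{\nu(X)}\ \ge\ c^{d/2}\ =\ \frac{\mathrm{Vol}(X^{(c)})}{\mathrm{Vol}(X)}.$$

*In particular, $\gamma_\nu=0$.*

This follows from the second inequality of Proposition 3 by induction on $c$. The first inequality also covers selective replication. Combined with [21, Lemma 1], it shows that appending $m$ copies of a single point $x$ to $X$ yields a value of at least $\mathrm{Vol}(X)\,(1+m\,x(X^\top X)^{-1}x^\top)^{1/2}$.

### 4.2 Uniqueness of Volume

By Proposition 3, $c\mapsto\nu(\mathbf 1_c)^2$ is superadditive. Fekete's lemma then gives the limit

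$$\sigma:=\lim_{c\to\infty}\nu(\mathbf 1_c)/\sqrt c\ \in[1,\infty].$$

This number describes the replication of one point with one feature. The next result (see proof in Appendix A.4) shows that it controls all datasets:

**Proposition 5 (Heavy Replication and Uniqueness).** *Let $\nu$ be admissible and even. For every full-rank $X\in\mathbb R^{n\times d}$,*

$$\mathrm{Vol}(X)\le\nu(X)\le\sigma^d\,\mathrm{Vol}(X)\qquad\text{and}\qquad\lim_{c\to\infty}\frac{\nu(X^{(c)})}{\mathrm{Vol}(X^{(c)})}=\sigma^d.$$

*In particular, if $\nu(\mathbf 1_c)\le\sqrt c$ for infinitely many $c$, then $\nu=\mathrm{Vol}$.*

So, under heavy replication, an even admissible valuation either outgrows volume on every dataset or is asymptotic to a constant multiple of volume. The constant is $1$ only for volume itself. In the language of entropy, the upper bound is the maximum entropy property of the Gaussian, and the limit is an entropic central limit theorem.

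## 5 Examples and Discussion

The examples below illustrate the scope of Definition 1 and are not used in the proofs.

### 5.1 Admissible Valuations Other than Volume

**Volume under unknown noise levels.** Let $\xi_i$ be i.i.d. weights taking values in a compact subset of $(0,\infty)$, and set
$$F(X):=\mathbb E\log\mathrm{Vol}(\mathrm{diag}(\xi)X)-d\,\mathbb E\log\xi_1.$$
The axioms are inherited from volume. Here $\sigma=(\mathbb E\xi_1^2)^{1/2}/\exp(\mathbb E\log\xi_1)$, which can be any number in $[1,\infty)$.

**Entropic volumes.** Let $Z_i$ be i.i.d., each the sum of a bounded variable and an independent standard Gaussian. Set $F(X):=h(\sum_iZ_ix_i)-d\,h(Z_1)$, where $h$ is differential entropy. Axiom (A2) is the submodularity of the entropy of independent sums [14], and $F([1;t])\le t^2\,\mathrm{Var}(Z_1)/2$. For this family, Proposition 3 reduces to cases of the Zamir–Feder and Shannon–Stam inequalities [20, 22].

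**Lewis volumes.** For $1\le p\le2$, let
$$\nu_p(X):=\min_{|\det A|=1}\Big(\frac1d\sum_i\|x_iA\|^p\Big)^{d/p},$$
so that $\nu_2=\mathrm{Vol}$. By the envelope theorem, appending a row $y$ increases $\log\nu_p$ by $\int_0^1w(t)\,dt/t$, where $w(t)$ is the $\ell_p$ Lewis weight of $ty$ in $[X;ty]$. For $p\le2$, appending rows does not increase the Lewis weights of existing rows [8], which gives (A2). The inflation is $c^{d/p}$, so $\sigma=\infty$ for $p<2$. Proposition 2 shows that Lewis volumes satisfy all Brascamp–Lieb inequalities with the Euclidean constants.

### 5.2 Omitting an Axiom

Each valuation below satisfies three of the four axioms and violates Proposition 4.

| Axiom omitted | Valuation | Inflation |
|---|---|---|
| (A1) | $\prod_l\max_i\lvert x_{il}\rvert$ | $1$ |
| (A2) | largest absolute $d\times d$ minor of $X$ | $1$ |
| (A3) | $\max_i\lvert x_i\rvert$ for $d=1$, volume for $d\ge2$ | $1$ for $d=1$ |
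| (A4) | volume after deleting exact duplicates | $1$ |

The third example is special to $d=1$. Suppose that an even $\nu$ is defined only for one fixed $d\ge2$, is continuous, ignores zero rows, and satisfies (A1) and (A2). Normalize $\nu(I)=1$ and value matrices with fewer columns by $X\mapsto\nu(X\oplus I)$. The proof of Lemma 1 never adds columns, so (1) applies to single columns and gives $\nu(I^{(c)})\ge c^{d/2}$ whenever $c$ is a power of $2$.

## 6 Related Work

Xu et al. [21] introduced volume-based valuation, proved its log-submodularity, and showed that it is not replication robust. The works of [1, 7, 12] address replication through the rule that divides the payments, while we study the valuation being divided. Bilmes et al. [6] study diminishing returns for matrix spectral functions. Ban et al. [4] construct a diversity measure that is continuous, submodular, duplicate invariant and invariant under isometries. Our results show what is lost when all linear changes of features are allowed. Another natural covariant candidate, the volume of the zonotope generated by the rows, is not log-submodular [19].

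For differential entropy, the analogue of Proposition 2 is the theorem of Anantharam, Jog and Nair [2]. It unifies the EPI [20], the Zamir–Feder inequality [22] and Lieb's theorem on Brascamp–Lieb constants [15]. Our isotropy condition, and the change of variables at a maximizer, are those of Aras, Courtade and Zhang [3], following [5].

The closest arguments to our flow are Rioul's proof of the EPI through mutual information [18] and De Palma and Trevisan's proof of Brascamp–Lieb inequalities for bosonic systems [9]. From them we take the idea of writing an entropy gain as a mutual information and applying data processing. Both start from an existing Gaussian noise or heat semigroup. We are not aware of an earlier derivation for abstract submodular functions, where the noise has to be constructed.

Our construction is inspired by the approximate Gaussianity of random projections [10, 17]. The choice of $k$ is a pigeonhole argument of the kind used in correlation rounding [16].

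## 7 Conclusion and Future Work

Volume is the smallest admissible valuation and the one that replication inflates the least. Any reduction of the factor $c^{d/2}$ therefore costs one of the four axioms. Underlying this is the fact that the entropy power and Brascamp–Lieb inequalities follow from these axioms without any probabilistic structure.

Three questions remain open. Can the Hölder bound in (A4) be replaced by plain continuity, as it can in (1)? Is evenness needed in Proposition 5? Is $\nu(X^{(c)})/c^{d/2}$ always non-decreasing in $c$?

## References

[1] A. Agarwal, M. Dahleh, T. Sarkar. A marketplace for data: An algorithmic solution. *EC*, 2019.

[2] V. Anantharam, V. Jog, C. Nair. Unifying the Brascamp–Lieb inequality and the entropy power inequality. arXiv:1901.06619.

[3] E. Aras, T. A. Courtade, A. Zhang. Equality cases in the Anantharam–Jog–Nair inequality. arXiv:2206.11809.

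[4] D. Ban, Y. Roh, J. Shun, V. Lakshman. Geometric kernel diversity: An axiomatic diversity measure in Euclidean space. arXiv:2610.19570.

[5] J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: Finiteness, structure and extremals. *GAFA*, 2008.

[6] J. A. Bilmes, G. Bhatt, A. M. Das. How much is a dataset worth? Scaling laws, the Vendi score, and matrix spectral functions. arXiv:2605.29448.

[7] F. A. D. Burnat, B. I. Davidson. Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663.

[8] M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[9] G. De Palma, D. Trevisan. The generalized strong subadditivity of the von Neumann entropy for bosonic quantum Gaussian systems. arXiv:2105.05627.

[10] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

[11] A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

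[12] D. Han, M. Wooldridge, A. Rogers, O. Ohrimenko, S. Tschiatschek. Replication robust payoff allocation in submodular cooperative games. arXiv:2006.14583.

[13] J. Hao, V. Jog. An entropy inequality for symmetric random variables. arXiv:1801.03868.

[14] I. Kontoyiannis, M. Madiman. Sumset and inverse sumset inequalities for differential entropy and mutual information. arXiv:1206.0489.

[15] E. H. Lieb. Gaussian kernels have only Gaussian maximizers. *Invent. Math.*, 1990.

[16] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[17] G. Reeves. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.

[18] O. Rioul. Information theoretic proofs of entropy power inequalities. arXiv:0704.1751.

[19] R. Skorupinski. Zonoid volumes are not log-submodular. arXiv:2608.07702.

[20] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

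[21] X. Xu, Z. Wu, C. S. Foo, B. K. H. Low. Validation free and replication robust volume-based data valuation. *NeurIPS*, 2021.

[22] R. Zamir, M. Feder. A generalization of the entropy power inequality with applications. *IEEE Trans. Inf. Theory*, 1993.

## A Proofs and Derivations

### A.1 Valuations Obey the Rules of Entropy

***Proof of Lemma 1.*** Let $[U,W]$ be full-rank, where $U$ has $r$ columns. By (A1), continuity and (A3),

$$F\begin{pmatrix}U&W\\RI&0\end{pmatrix}-r\log R=F\begin{pmatrix}U/R&W\\I&0\end{pmatrix}\longrightarrow F(W)\quad\text{as }R\to\infty.\tag{2}$$

(a) Apply (A2) with $X=[U,V,W]$, $Y=R[I,0,0]$ and $Y'=R[0,I,0]$, and use (2). The multiples of $\log R$ cancel.

(b) Part (a) with $W$ empty, together with (A3), gives $F(X\oplus Y)\le F(X)+F(Y)$. For the converse, (A1) lets us assume that the rows of $I$ are among the rows of $X$. By (A2),
$$F(X\oplus Y)-F(I\oplus Y)\ge F(X\oplus[Y;RI])-F(I\oplus[Y;RI]).$$
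The right side tends to $F(X)$ by (2), and $F(I\oplus Y)=F(Y)$ by (A3).

(c) By (A2), $F([X;Y])-F(X)\ge F([X;RI;Y])-F([X;RI])$, which tends to $0$ by (2). $\square$

The next lemma is the only place where the Hölder bound is used.

**Lemma 2 (Polynomial Bounds).**

(a) *Every unit vector $u\in\mathbb R^N$ has $F(u)\le\Lambda:=\kappa+\alpha^{-1}\log N$.*

(b) *Let $X\in\mathbb R^{n\times d}$ have smallest singular value $\beta>0$. Let $Y$ have $n'$ rows, each of norm at most $\rho\le\beta/n$. Then,*
$$0\le F([X;Y])-F(X)\le\kappa\,nn'\,(n\rho/\beta)^\alpha.$$

*Proof.* (a) Put $R:=N^{1/\alpha}$. By Lemma 1(c), (A1) and (A2),
$$F(u)\le F([R;u])\le\log R+\sum_iF([1;u_i/R])\le\log R+\kappa.$$

(b) Let $B$ be a $d\times d$ submatrix of $X$ with the largest absolute determinant. By Cramer's rule, the entries of $XB^{-1}$ are at most $1$ in absolute value. Hence $\|B^{-1}\|\le\|XB^{-1}\|/\beta\le n/\beta$.

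By (A2), $F([X;Y])-F(X)$ is at most the sum of $F([B;y])-F(B)$ over the rows $y$ of $Y$. With $z:=yB^{-1}$, (A1), Lemma 1(a) and (A3) give
$$F([B;y])-F(B)=F([I;z])\le\sum_{l=1}^dF([1;z_l])\le\kappa n(n\rho/\beta)^\alpha.$$
The lower bound is Lemma 1(c). $\square$

We will also need a version of these rules in which independence is only approximate.

**Definition 2 ($\varepsilon$-Entropy).** *An $\varepsilon$-entropy on $\mathbb R^p$ is a real function $H$ of the full-rank matrices with $p$ rows, equal to $0$ on the matrix with no columns, such that:*

- **(E1)** *$H(UA)=H(U)+\log|\det A|$ for invertible $A$;*
- **(E2)** *$H$ satisfies the inequality of Lemma 1(a);*
- **(E3)** *$\mathcal I(U;V):=H(U)+H(V)-H([U,V])\le\varepsilon$ whenever the nonzero rows of $U$ and $V$ occupy disjoint positions.*

By Lemma 1, $F$ is a $0$-entropy on every $\mathbb R^p$. By (E1), $\mathcal I(U;V)$ depends only on the two column spans. By (E2), it is non-negative, and it does not decrease when either span is enlarged, as long as $[U,V]$ stays full-rank.

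Let $e$ be a standard basis vector whose position is a zero row of $U$. The *gain* from writing a row $y$ in this position is $\delta(y\mid U):=H(U+ey)-H(U)$.

**Lemma 3 (Gains under Pooling).** *Let $H$ be an $\varepsilon$-entropy and let $U=[U_1,\dots,U_M]$ be full-rank. Suppose that the nonzero rows of $U_1,\dots,U_M,e$ occupy pairwise disjoint positions. For any row $y=[y_1,\dots,y_M]$ and full-rank $A$,*
$$\delta(yA\mid UA)\le\sum_i\delta(y_i\mid U_i)+M\varepsilon.$$

*Proof.* By (E1), $H([U+ey,e])=H([U,e])$. Hence $\delta(y\mid U)=\mathcal I(e;U+ey)-\mathcal I(e;U)$, and the same identity holds for $UA$ and $yA$. Therefore,
$$\delta(yA\mid UA)\le\mathcal I(e;(U+ey)A)\le\mathcal I(e;U+ey)\le\delta(y\mid U)+\varepsilon.$$
Finally, $H(U+ey)\le\sum_iH(U_i+ey_i)$ by (E2), and $H(U)\ge\sum_iH(U_i)-(M-1)\varepsilon$ by (E3). $\square$

### A.2 Constructing Gaussian Noise from a Valuation

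**Lemma 4 (Gaussian Rows).** *Fix $n,m\ge1$, and let $N\to\infty$ through the multiples of $2m$. There are numbers $\varepsilon=O(\log N/N)$ and $1\le T=O(\log N)$, and a continuous $\varepsilon$-entropy $H$ on $\mathbb R^{n+m}$, with the following properties.*

(a) *For $Y\in\mathbb R^{n\times r}$ and $B\in\mathbb R^{m\times r}$, the number $H([Y;B])$ depends on $B$ only through $B^\top B$. We denote it by $\Phi(Y;B^\top B)$.*

(b) *For each fixed full-rank $Y\in\mathbb R^{n\times r}$ with $r\le m$,*
$$\sup_{\tau\le1-T}\big|\Phi(Y;e^\tau I)-F(Y)\big|\to0\qquad\text{and}\qquad\sup_{\tau\ge T-1}\big|\Phi(Y;e^\tau I)-r\tau/2\big|\to0.$$

*Proof.* **Choice of the conditioning.** Let $o_1,\dots,o_N$ be the columns of a Haar random orthogonal $N\times N$ matrix. All expectations below are of continuous functions on this compact group. For $0\le k<N$, put
$$s_k:=\mathbb E\big[F([o_1,\dots,o_{k+1}])-F([o_1,\dots,o_k])\big].$$
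By Lemma 1(a) and the exchangeability of the columns, $s_k$ is non-increasing in $k$. Also $\sum_ks_k=0$, since $F$ vanishes on orthogonal matrices. With Lemma 2(a), this gives $0\le s_0\le\Lambda$. For $k\le N/2$, we have $0\le ks_0+(N-k)s_k$, and so $|s_k|\le\Lambda$.

The $N/(2m)$ differences $s_k-s_{k+m}$ for $k=0,m,\dots,N/2-m$ therefore sum to at most $2\Lambda$. Fix such a $k$ with $s_k-s_{k+m}\le4m\Lambda/N$, and set
$$s:=s_k,\qquad\varepsilon:=4m^2\Lambda/N,\qquad T:=2\Lambda+6\alpha^{-1}\log N+1.$$
Let $W:=[o_1,\dots,o_k]$ and $Q:=[o_{k+1},\dots,o_{k+m}]$. For full-rank $[Y;B]$, define

$$H([Y;B]):=\mathbb E\left[F\begin{pmatrix}Y&0\\e^{-s}QB&W\end{pmatrix}-F(W)\right].\tag{3}$$

The block matrix is full-rank because $[Q,W]$ is. Continuity, (E1) and (E2) are inherited from $F$.

**Property (a).** If $B^\top B=B'^\top B'$, then $B'=OB$ for some orthogonal $m\times m$ matrix $O$. The pair $(QO,W)$ has the same law as $(Q,W)$, so (3) is unchanged.

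**Property (E3).** Let the columns of $E$ be distinct standard basis vectors of $\mathbb R^{n+m}$, exactly $j$ of which are among the last $m$. By Lemma 1(b), (A1) and exchangeability,

$$H(E)=\sum_{l=0}^{j-1}(s_{k+l}-s)\in[-\varepsilon,0].\tag{4}$$

Given $U,V$ as in (E3), let $E$ and $E'$ consist of the basis vectors at the nonzero rows of $U$ and $V$, respectively. Then $\mathcal I(U;V)\le\mathcal I(E;E')\le\varepsilon$ by (4).

**Property (b).** Let $Q_r$ consist of the first $r$ columns of $Q$, and let $\rho:=e^{\tau/2-s}$. Then $\Phi(Y;e^\tau I)=\mathbb E\,G$, where
$$G:=F\begin{pmatrix}Y&0\\\rho Q_r&W\end{pmatrix}-F(W).$$

Suppose that $\tau\le1-T$, so that $\rho\le N^{-3/\alpha}$. Two applications of Lemma 1(a) give
$$F\begin{pmatrix}Y&0&0\\\rho Q_r&Q_r&W\end{pmatrix}-F([Q_r,W])\ \le\ G\ \le\ F([Y;\rho Q_r]).$$
The left side equals $F(Y)$, by a column operation and Lemma 1(b). The right side is $F(Y)+O(N\rho^\alpha)=F(Y)+O(N^{-2})$ by Lemma 2(b).

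Suppose instead that $\tau\ge T-1$, so that $\rho\ge N^{3/\alpha}$. Divide the first $r$ columns of the block matrix in $G$ by $\rho$. The result is the orthonormal matrix $[Q_r,W]$ with $n$ extra rows of norm $O(1/\rho)$. By Lemma 2(b),
$$G=r\log\rho+F([Q_r,W])-F(W)+O(N^{1+\alpha}\rho^{-\alpha}).$$
Taking expectations gives
$$\Phi(Y;e^\tau I)=r\tau/2+\sum_{l<r}(s_{k+l}-s)+O(1/N),$$
and the sum lies in $[-\varepsilon,0]$. All these bounds are uniform in $\tau$. $\square$

### A.3 Comparison with Volume

***Proof of Proposition 1.*** Let $X$ have $n$ rows, and write $X=[P_1,\dots,P_M]$, where $P_i$ is $X_i$ padded with zero rows. Apply Lemma 4 with $m:=2D+1$. Below, implied constants may depend on $\nu$, the data, the tasks and the weights, but not on $N$ or $t$.

**Two rules for gains.** For full-rank $Y\in\mathbb R^{n\times r}$ with $r\le D$, a matrix $K\succeq0$ and a row $y$, put
$$\Delta(y\mid Y;K):=\Phi(Y;K+y^\top y)-\Phi(Y;K).$$
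We claim that

$$\Delta(y\mid Y;K')\le\Delta(y\mid Y;K)+2\varepsilon\qquad\text{if }K\preceq K',\tag{5}$$

$$\Delta(yA_j\mid XA_j;tI)\le\sum_i\Delta(y_i\mid P_i;tI)+M\varepsilon\qquad\text{for }y=[y_1,\dots,y_M],\ t>0.\tag{6}$$

Both follow from Lemma 3 and Lemma 4(a), with $e$ the last basis vector of $\mathbb R^{n+m}$.

For (5), take $U_1=[Y;K^{1/2};0]$, and let $U_2$ consist of the basis vectors at positions $n+r+1,\dots,n+2r$. Use the row $[y,0]$ and $A=[I;(K'-K)^{1/2}]$.

For (6), take $U=[X;\sqrt t\,I_D;0]$ with its $M$ column blocks and $A=A_j$, and use $A_j^\top A_j=I$.

**One step of the flow.** Let $\eta:=N^{-1/2}$, with $N$ large enough that $\lambda_i\eta<1$ for all $i$. For $t>0$, let the row $y^{jl}$ be $\sqrt{\mu_j\eta t}$ times the transpose of the $l$-th column of $A_j$. The isotropy conditions give
$$\sum_l(y^{jl}A_j)^\top(y^{jl}A_j)=\mu_j\eta t\,I\qquad\text{and}\qquad\sum_{j,l}(y^{jl}_i)^\top y^{jl}_i=\lambda_i\eta t\,I.$$
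Consequently,

$$\begin{aligned}
\sum_j\big[\Phi(XA_j;(1+\mu_j\eta)tI)-\Phi(XA_j;tI)\big]
&\le\sum_{j,l}\Delta(y^{jl}A_j\mid XA_j;tI)+O(\varepsilon)\\
&\le\sum_i\sum_{j,l}\Delta(y_i^{jl}\mid P_i;tI)+O(\varepsilon)\\
&\le\sum_i\big[\Phi(P_i;tI)-\Phi(P_i;(1-\lambda_i\eta)tI)\big]+O(\varepsilon).
\end{aligned}\tag{7}$$

For the first inequality, add the rank-one terms to $tI$ one at a time. Every intermediate matrix is $\succeq tI$, so (5) applies. The second inequality is (6). For the third, add the rank-one terms to $(1-\lambda_i\eta)tI$ one at a time. Every intermediate matrix is $\preceq tI$, so (5) applies again.

**Integration over scales.** Put
$$\varphi_j(\tau):=\Phi(XA_j;e^\tau I),\quad\psi_i(\tau):=\Phi(P_i;e^\tau I),\quad a_j:=\log(1+\mu_j\eta),\quad b_i:=-\log(1-\lambda_i\eta).$$
Since $a_j,b_i\to0$, Lemma 4(b) gives

$$\int_{-T}^T[\varphi_j(\tau+a_j)-\varphi_j(\tau)]\,d\tau=\int_T^{T+a_j}\varphi_j-\int_{-T}^{-T+a_j}\varphi_j=a_j\Big(\frac{r_jT}2-F(XA_j)+o(1)\Big),$$

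$$\int_{-T}^T[\psi_i(\tau)-\psi_i(\tau-b_i)]\,d\tau=\int_{T-b_i}^{T}\psi_i-\int_{-T-b_i}^{-T}\psi_i=b_i\Big(\frac{d_iT}2-F(X_i)+o(1)\Big).$$

Integrate (7) with $t=e^\tau$ over $\tau\in[-T,T]$ and divide by $\eta$. We have $a_j/\eta=\mu_j+O(\eta)$ and $b_i/\eta=\lambda_i+O(\eta)$. Taking traces in the isotropy conditions gives $\sum_j\mu_jr_j=\sum_i\lambda_id_i$, so the leading multiples of $T$ cancel. What remains is
$$\sum_i\lambda_iF(X_i)-\sum_j\mu_jF(XA_j)\le O(\eta T)+O(\varepsilon T/\eta)+o(1).$$
The first two error terms are $O(N^{-1/2}\log^2N)$, and the left side does not depend on $N$. Letting $N\to\infty$ completes the proof. $\square$

***Proof of Proposition 2.*** For positive definite $K=K_1\oplus\dots\oplus K_M$, put
$$\Gamma(K):=\tfrac12\sum_i\lambda_i\log\det K_i-\tfrac12\sum_j\mu_j\log\det(A_j^\top KA_j).$$
The hypothesis says that $\Gamma\le\log C$. Since $\Gamma(tK)-\Gamma(K)$ is a constant multiple of $\log t$, this bound forces $\Gamma$ to be scale invariant. We must show that
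$$L:=\sum_i\lambda_iF(X_i)-\sum_j\mu_jF(XA_j)\le\sup\Gamma.$$

**When the supremum is attained.** At a maximizer $K$, stationarity gives
$$\lambda_iK_i^{-1}=\sum_j\mu_j\big(A_j(A_j^\top KA_j)^{-1}A_j^\top\big)_{ii}.$$
So, the tasks $\tilde A_j:=K^{1/2}A_j(A_j^\top KA_j)^{-1/2}$ satisfy the isotropy conditions. Apply Proposition 1 to these tasks and the matrices $\tilde X_i:=X_iK_i^{-1/2}$. By (A1), the resulting inequality is exactly $L\le\Gamma(K)$.

**The general case.** Choose unit vectors $u_1,\dots,u_{D^2}\in\mathbb R^D$, any $D$ of which are linearly independent. There is then $\beta_0\in(0,1]$ such that, for every unit vector $v$, at most $D-1$ indices $l$ have $(u_l^\top v)^2<\beta_0$. Define the scale invariant function
$$\Pi(K):=\tfrac12\log\det K-\frac1{2D}\sum_l\log(u_l^\top Ku_l).$$
Normalize $K$ to have largest eigenvalue $1$, with unit eigenvector $v$, and let $\zeta$ be its smallest eigenvalue. Then $\det K\le\zeta$ and $u_l^\top Ku_l\ge\max\{\zeta,(u_l^\top v)^2\}$. Hence
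$$\Pi(K)\le\frac1{2D}\log\zeta-\frac D2\log\beta_0.$$
So, $\Pi$ is bounded above and tends to $-\infty$ as $\zeta\to0$. It follows that $\Gamma+\theta\Pi$ attains its supremum for every $\theta>0$.

The function $\Gamma+\theta\Pi$ has the same form as $\Gamma$, with provider weights $\lambda_i+\theta$ and additional tasks $u_l$ of weight $\theta/D$. The previous case gives
$$L+\theta\Big(\sum_iF(X_i)-\frac1D\sum_lF(Xu_l)\Big)\le\sup\Gamma+\theta\sup\Pi.$$
Let $\theta\to0$. $\square$

### A.4 Uniqueness of Volume

***Proof of Proposition 5.*** By (A1), we may assume that $X^\top X=I$. Write $f(c):=F(\mathbf 1_c)$.

Apply Proposition 1 with one provider $X_i=\mathbf 1_c$ for each row $x_i$ of $X$, one task $A_1=X$, and weights $\mu_1=1$, $\lambda_i=\|x_i\|^2$. Since $\sum_i\lambda_i=d$, this gives $F(X^{(c)})\ge d\,f(c)$. Hence
$$\liminf_{c\to\infty}\nu(X^{(c)})/\mathrm{Vol}(X^{(c)})\ge\sigma^d.$$
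It remains to prove that $\nu\le\sigma^d\,\mathrm{Vol}$ when $\sigma<\infty$, since this bound applied to $X^{(c)}$ also controls the $\limsup$.

By (A2), $f$ is concave on the positive integers, and $f(c)=\frac12\log(\sigma^2c)+o(1)$. For fixed $\theta\in(0,1)$,
$$f(c+1)-f(c)\le\frac{f(c)-f(\lfloor\theta c\rfloor)}{c-\lfloor\theta c\rfloor}=\frac{\log(1/\theta)+o(1)}{2(1-\theta)c}.$$
Letting $\theta\to1$ shows that $f(c+1)-f(c)\le(1+o(1))/(2c)$.

Fix a column $a$ of positive integers, and let $c\to\infty$ through the common multiples of its entries. For an entry $q$, apply Lemma 3 to the $0$-entropy $F$, with $q$ disjointly supported blocks $\mathbf 1_{c/q}$, all $y_i=1$, and $A=\mathbf 1_q$. This gives
$$F([\mathbf 1_c;q])-f(c)\le q\,\big[f(c/q+1)-f(c/q)\big]\le\frac{q^2+o(1)}{2c}.$$
Summing over the entries by (A2), and using Proposition 3 for the lower bound,
$$\frac12\log\Big(1+\frac{\nu(a)^2}{\nu(\mathbf 1_c)^2}\Big)\le F([\mathbf 1_c;a])-f(c)\le\frac{\|a\|^2+o(1)}{2c}.$$
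Multiplying by $2c$ and letting $c\to\infty$ yields $\nu(a)\le\sigma\|a\|$. By evenness, (A1) and continuity, this holds for every nonzero real column $a$.

The columns of $X$ are unit vectors, so Lemma 1(a) gives $\nu(X)\le\sigma^d$, as required. Finally, if $\nu(\mathbf 1_c)\le\sqrt c$ for infinitely many $c$, then $\sigma=1$ and the two bounds on $\nu$ coincide. $\square$
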